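# A trilemma for stable dynamic network embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic network embedding is stable if nodes that behave alike at one time share a position (cross-sectional stability) and a node that behaves alike at two times keeps its position (longitudinal stability). We ask whether a stable embedding can also serve as a set of latent positions: can one function of two positions, the same at all times, return the edge probabilities? Unfolded, omnibus and independent spectral embedding each have two of these three properties. We prove that all three are always attainable with at most three snapshots, and can be incompatible with four, whatever the dimension and the function. More generally, suppose that longitudinal stability is required only along the edges of a graph on the time points. The three properties are then always compatible exactly when this graph has no cycle of length four or more. For the Euclidean inner product, the graph must be a forest. As the number of snapshots grows, the worst-case error of the best stable embedding approaches that of a constant guess exponentially fast. A spectral algorithm attains every positive case from the observed graphs, with uniform error bounds.

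## 1 Introduction

Suppose that $T$ undirected graphs are observed on the same $n$ nodes, and that each node is to be given a position at each time. A standard description of such data is the dynamic latent position model [15],

$$\mathbf A^{(t)}_{ij}\overset{ind}{\sim}\mathrm{Bernoulli}\big(\mathbf P^{(t)}_{ij}\big)\ \ (i<j),\qquad \mathbf P^{(t)}_{ij}=f\big(\mathbf Z^{(t)}_i,\mathbf Z^{(t)}_j\big).\tag{1}$$

Positions have a lasting meaning in this model because the kernel $f$ is fixed. Two locations connect with the same probability whenever they are occupied.

Working under (1), Gallagher, Jones and Rubin-Delanchy [6] proposed cross-sectional and longitudinal stability as requirements on an embedding. They proved that unfolded adjacency spectral embedding (UASE) [9] has both. They also showed that omnibus embedding [11] has only the second, and independent embedding of the snapshots only the first.

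Their theory involves two sets of positions. The latent positions generate the edges through one kernel, but need not be stable. The positions estimated by UASE are stable, but give the edge probabilities only when combined with a second, anchor embedding. We ask whether one set of positions can do both jobs. Call an embedding *decodable* if it can replace the $\mathbf Z^{(t)}_i$ in (1), for some kernel. Omnibus and independent embedding are decodable, and UASE is not. The three methods of [6] therefore realise the three possible pairs of properties, and the question is whether a fourth method has them all.

We have not found this question in the literature. Stability has since been studied for other unfolded methods [2, 4, 5], without a decodability requirement. The closest results concern the alignment of independent embeddings. Davis et al. [4] show by simulation that Procrustes alignment is unstable, and argue that aligning consecutive snapshots cannot guarantee stability over long ranges. Dalla Riva [3] shows that one canonical alignment rule can accumulate a rotation around a closed path of networks. These findings concern particular rules, and leave room for a better one. Zheng [18] aligns two networks using unshifted nodes that span the latent space. The impossibility theorem of Roddenberry, Zhu and Segarra [13] concerns static embeddings and different axioms.

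Our main result determines exactly which sets of time comparisons are compatible with decodability. Its negative half applies to every embedding and every kernel, and its positive half is achieved by a spectral method. In particular, stability between consecutive times is compatible with exact reconstruction for every $T$. Requiring it also at lag two can make reconstruction little better than guessing. That cycles obstruct the gluing of locally consistent data is a classical theme [7, 16], although the conditions here are different.

Section 2 presents the two basic obstructions in small block models. Section 3 gives the characterisation, bounds the cost of stability, and describes the algorithm. Section 4 compares existing methods and identifies what a stable embedding can always decode, and Section 5 concludes. Proofs are in the Appendix.

## 2 Motivating example

Take a stochastic block model with four communities of fixed membership, and link probability matrices

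$$
\mathbf B^{(1)}=\tfrac1{10}\begin{pmatrix}2&2&1&0\\2&4&2&1\\1&2&4&2\\0&1&2&2\end{pmatrix},\qquad
\mathbf B^{(2)}=\tfrac1{10}\begin{pmatrix}2&2&1&0\\2&2&1&0\\1&1&4&2\\0&0&2&4\end{pmatrix},
$$

$$
\mathbf B^{(3)}=\tfrac1{10}\begin{pmatrix}4&2&0&0\\2&2&1&0\\0&1&2&2\\0&0&2&4\end{pmatrix},\qquad
\mathbf B^{(4)}=\tfrac1{10}\begin{pmatrix}4&2&0&0\\2&4&1&1\\0&1&2&2\\0&1&2&2\end{pmatrix}.
$$

All four are positive semidefinite. The row $(2,2,1,0)/10$ passes from community 1 to community 2, and they share it at time 2. The row $(0,1,2,2)/10$ passes between communities 4 and 3, which share it at time 4. Write $y_k^{(t)}$ for the position of community $k$ at time $t$. Using longitudinal, then cross-sectional, then longitudinal stability gives

$$y_1^{(1)}=y_1^{(2)}=y_2^{(2)}=y_2^{(3)},\qquad y_4^{(1)}=y_4^{(4)}=y_3^{(4)}=y_3^{(3)}.\tag{2}$$

The same two locations must therefore connect with probability $\mathbf B^{(1)}_{14}=0$ and with probability $\mathbf B^{(3)}_{23}=0.1$. No kernel can do this.

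For the Euclidean inner product, three snapshots already give an obstruction. Let three communities take turns to become more active internally:

$$\mathbf C^{(t)}=\mathbf C+0.2\,e_te_t^\top\quad(t=1,2,3),\qquad \mathbf C=\tfrac1{10}\begin{pmatrix}4&3&0\\3&4&3\\0&3&4\end{pmatrix}.\tag{3}$$

Each $\mathbf C^{(t)}$ is positive definite, as its leading minors show. Community $k$ has the same row at the two times other than $k$, so it has one position $y_k$ at those times. Every two of $y_1,y_2,y_3$ appear together in some snapshot, so their Gram matrix must be $\mathbf C$. But then $\|2y_1-3y_2+2y_3\|^2=-0.4$. Thus no rotations of the independent embeddings are longitudinally stable, even in a larger space.

## 3 Theoretical background and results

A *network* is a sequence of symmetric matrices $\mathbf P^{(1)},\dots,\mathbf P^{(T)}\in[0,1]^{n\times n}$, with ranks $d_t$ and rows $\mathbf P^{(t)}_i$. It is *assortative* if they are all positive semidefinite. An *embedding* assigns to each node $i$ and time $t$ a point $\mathbf Y^{(t)}_i$ in an arbitrary set. A graph $H$ on $[T]=\{1,\dots,T\}$ specifies which pairs of times are to be compared.

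**Definition 1.** An embedding is *$H$-stable* if it has the first two properties below, and *stable* if this holds with $H$ complete.

1. *Cross-sectional stability:* $\mathbf Y^{(t)}_i=\mathbf Y^{(t)}_j$ whenever $\mathbf P^{(t)}_i=\mathbf P^{(t)}_j$.
2. *Longitudinal stability:* $\mathbf Y^{(s)}_i=\mathbf Y^{(t)}_i$ whenever $\mathbf P^{(s)}_i=\mathbf P^{(t)}_i$ and $st$ is an edge of $H$.
3. *Decodability:* there is a function $g$ with $g(\mathbf Y^{(t)}_i,\mathbf Y^{(t)}_j)=\mathbf P^{(t)}_{ij}$ for all $i,j,t$.

We call two node-time pairs *linked* if property 1 or 2 directly equates their positions. The decoder $g$ may depend on the whole network, but not on $t$. It is *bilinear* if $g(x,y)=x\mathbf Sy^\top$ for a symmetric matrix $\mathbf S$, and *Euclidean* if $\mathbf S=\mathbf I$.

Properties 1 and 2 are the noise-free form of stability, as in [6, Section 4] and [5]. The longitudinal condition in [6] is phrased for a node that also keeps its latent position. This does not affect our counterexamples, for a method required to be stable under every finite-rank kernel. In a block model, give each community a new latent position at each time, except that one chosen community with equal rows at $s$ and $t$ has the same position at both. This defines a finite-rank kernel and leaves the law of the data unchanged.

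**Theorem 2.** Let $H$ be a graph on $[T]$.

1. If $H$ has no cycle of length four or more, every network has an $H$-stable embedding with a bilinear decoder, in dimension at most $\sum_t d_t$. Otherwise, some assortative block model with four communities has no $H$-stable decodable embedding.
2. If $H$ is a forest, every assortative network has an $H$-stable embedding with the Euclidean decoder, in dimension $\max_t d_t$. Otherwise, some assortative block model with three communities has no such embedding in any dimension.

Cycles here need not be induced. Taking $H$ complete, stable latent positions always exist if and only if $T\le3$. For assortative networks, stable Euclidean latent positions always exist if and only if $T\le2$. Nonlinear decoders do not move the first threshold.

We next measure the loss beyond the threshold. Define

$$\mathrm{err}_t(\mathbf Y,g)=\frac1{n^2}\sum_{i,j}\Big\{g\big(\mathbf Y^{(t)}_i,\mathbf Y^{(t)}_j\big)-\mathbf P^{(t)}_{ij}\Big\}^2,\qquad R(H)=\sup_{\mathbf P}\ \inf_{\mathbf Y,g}\ \max_t\ \mathrm{err}_t(\mathbf Y,g).$$

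The supremum is over networks of all sizes, and the infimum is over $H$-stable embeddings and arbitrary functions $g$. Write $R_T$ when $H$ is complete. The constant guess $g=1/2$ has error at most $1/4$.

**Theorem 3.** For $T\ge2$, let $N_T$ be the largest product of positive integers with sum $T-2$ (with $N_2=1$), and let $M_T=\binom{T-2}{\lfloor (T-2)/2\rfloor}$. Then

$$\frac14\Big(1-\frac1{N_T}\Big)\le R_T\le\frac14\Big(1-\frac1{M_T}\Big).$$

In particular, $R_2=R_3=0$, $R_4=1/8$, $R_5=1/6$, and $1/4-R_T=e^{-\Theta(T)}$. If $H$ joins all times at distance one or two, then

$$R(H)\ge\tfrac14\big(1-2^{-\lfloor (T-1)/3\rfloor}\big).$$

Both lower bounds are witnessed by block models with communities of equal size.

The two bounds on $R_T$ differ from $T=6$ onwards, and we do not determine the exact exponential rate.

The negative results extend to procedures that are only asymptotically stable. Suppose a procedure returns points $\hat{\mathbf Y}^{(t)}_i$ in a metric space, which may depend on $n$. Call it *asymptotically $H$-stable* if, for each of the two kinds of link, the distance across a uniformly chosen link tends to zero in probability.

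**Corollary 4.** Take a block model with fixed link probability matrices and independent, equiprobable community labels. Suppose that $\hat{\mathbf Y}$ is asymptotically $H$-stable. Let $\hat g$ be a data-dependent function which, on the embedded points, is bounded and Lipschitz in each argument, with constants $O_{\mathbb P}(1)$. Then there is an embedding $\mathbf Y$, exactly $H$-stable with probability tending to one, such that

$$\mathrm{err}_t(\hat{\mathbf Y},\hat g)=\mathrm{err}_t(\mathbf Y,\hat g)+o_{\mathbb P}(1)\quad\text{for every }t.$$

Hence the lower bounds of Theorem 3 hold for such procedures up to $o_{\mathbb P}(1)$. On the counterexamples of Theorem 2, with $\hat g$ Euclidean in part 2, the error stays bounded away from zero.

Some regularity of $\hat g$ is necessary, since the time could otherwise be hidden in a vanishing extra coordinate $t/n$.

We turn to attaining the positive results from data. As in [6], let $T$ be fixed and let the latent trajectories of the nodes be independent and identically distributed. Let the kernel be $\rho_nf$, where $f$ has finite rank and the sparsity factor $\rho_n$ equals one or tends to zero. Concatenate the feature vectors of each node over time, and take coordinates in the span of their support. This gives

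$$\mathbf P^{(t)}=\rho_n\,\boldsymbol\Xi\boldsymbol\Lambda_t\boldsymbol\Xi^\top.\tag{4}$$

Here the rows of $\boldsymbol\Xi\in\mathbb R^{n\times r}$ are bounded, independent and identically distributed, with invertible second moment. The $\boldsymbol\Lambda_t$ are fixed symmetric matrices, assumed non-zero. We assume $n\rho_n=\omega(\log^{4c}n)$, where $c>1$ is the universal constant in [14].

The algorithm uses one observation: node $i$ has equal rows at times $s$ and $t$ exactly when $e_i\in\ker(\mathbf P^{(s)}-\mathbf P^{(t)})$. It therefore aligns the snapshots on this null space, and never has to decide which nodes are unchanged.

> **Algorithm 1** Null-space alignment of spectral embeddings
>
> **input** adjacency matrices $\mathbf A^{(1)},\dots,\mathbf A^{(T)}$, graph $H$
>
> 1. Set $\delta=\max_t\|\mathbf A^{(t)}\|$. Call an eigenvalue *small* if its magnitude is at most $\delta^{3/4}$.
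> 2. For each $t$, discard the small eigenvalues of $\mathbf A^{(t)}$. Form $\hat{\mathbf X}^{(t)}$ from the remaining unit eigenvectors, each scaled by $|\lambda|^{1/2}$, in decreasing order of eigenvalue $\lambda$. Let $\mathbf J_t$ be the diagonal matrix of the signs of these eigenvalues.
> 3. For each edge $st$ of $H$, let $\hat{\boldsymbol\Pi}_{st}$ project onto the eigenvectors of $\mathbf A^{(s)}-\mathbf A^{(t)}$ with small eigenvalues.
> 4. Define a matrix $\hat{\mathbf D}$, acting on stacked vectors $\ell=(\ell_1;\dots;\ell_T)$, by
> $$\hat{\mathbf D}\ell=\big(\hat{\boldsymbol\Pi}_{st}(\hat{\mathbf X}^{(s)}\ell_s-\hat{\mathbf X}^{(t)}\ell_t)\big)_{st\in H}.$$
> Let the columns of $\hat{\mathbf L}=(\hat{\mathbf L}_1;\dots;\hat{\mathbf L}_T)$ be the orthonormal eigenvectors of $\hat{\mathbf D}^\top\hat{\mathbf D}$ with small eigenvalues.
> 5. Let $\hat{\mathbf S}$ minimise $\sum_t\|\hat{\mathbf L}_t\mathbf S\hat{\mathbf L}_t^\top-\mathbf J_t\|_F^2+\delta^{-1}\log^{2c}(n)\|\mathbf S\|_F^2$ over symmetric $\mathbf S$.
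>
> **return** embeddings $\hat{\mathbf Y}^{(t)}=\hat{\mathbf X}^{(t)}\hat{\mathbf L}_t$ and decoder $\hat{\mathbf S}$

Joining local coordinates through the bottom eigenvectors of a disagreement form, as in step 4, is familiar from tangent space alignment [17] and sheaf Laplacians [8].

For forests and assortative networks there is a simpler *Procrustes variant*, which replaces steps 4 and 5. Pad the $\hat{\mathbf X}^{(t)}$ with zero columns to a common width, and root each tree of $H$. At a root, put $\hat{\mathbf Y}^{(t)}=\hat{\mathbf X}^{(t)}$. For a child $t$ of $s$, put $\hat{\mathbf Y}^{(t)}=\hat{\mathbf X}^{(t)}\hat{\mathbf W}_t$, where

$$\hat{\mathbf W}_t\in\operatorname*{arg\,min}_{\mathbf W\text{ orthogonal}}\big\|\hat{\boldsymbol\Pi}_{st}(\hat{\mathbf Y}^{(s)}-\hat{\mathbf X}^{(t)}\mathbf W)\big\|_F.\tag{5}$$

**Proposition 5.** Under (4), put $\eta_n=\log^c(n)/(n\rho_n)^{1/2}$.

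1. For every $H$, the output of Algorithm 1 satisfies
$$\max_{i,t}\|\hat{\mathbf Y}^{(t)}_i-\mathbf Y^{(t)}_i\|=O_{\mathbb P}(\rho_n^{1/2}\eta_n),$$
where $\mathbf Y$ is an $H$-stable embedding of which noise-free UASE is a linear image.
2. If $H$ has no cycle of length four or more, then also $\|\hat{\mathbf S}\|=O_{\mathbb P}(1)$ and
$$\max_{i,j,t}\big|\hat{\mathbf Y}^{(t)}_i\hat{\mathbf S}\hat{\mathbf Y}^{(t)\top}_j-\mathbf P^{(t)}_{ij}\big|=O_{\mathbb P}(\rho_n\eta_n).\tag{6}$$
3. If $H$ is a forest and the $\boldsymbol\Lambda_t$ are positive semidefinite, the Procrustes variant satisfies (6) with $\hat{\mathbf S}=\mathbf I$. The largest distance across a link is $O_{\mathbb P}(\rho_n^{1/2}\eta_n)$.

Positions have scale $\rho_n^{1/2}$ and probabilities have scale $\rho_n$, so each bound is a relative error of order $\eta_n\to0$.

The full definition in [6] also asks for identical limiting error distributions, which we do not claim for the raw output. It can be enforced in Algorithm 1 by adding independent Gaussian noise of standard deviation $\rho_n^{1/2}\eta_n\log^{1/4}n$ to each coordinate. This noise dominates the estimation error. It worsens the bounds by a factor $\log^{3/4}n$, so the relative errors still vanish.

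## 4 Comparison

Table 1 adds decodability to the comparison made in [6].

**Table 1.** Properties guaranteed for every network, in the noise-free setting.

| Method | Cross-sectional | Longitudinal | Decodable |
|---|---|---|---|
| UASE | Yes | Yes | No, even for $T=2$ |
| Omnibus | No | Yes | Yes |
| Independent | Yes | No | Yes |
| Algorithm 1, $H$ the path $1,2,\dots,T$ | Yes | Between consecutive times | Yes |
| Algorithm 1, $H$ complete | Yes | Yes | For $T\le3$ |

Omnibus embedding is decoded by an indefinite inner product, because the diagonal blocks of the omnibus matrix are the $\mathbf P^{(t)}$. The same is true of independent embeddings padded to a common signature.

For UASE, let $\mathbf U\boldsymbol\Sigma\mathbf V^\top$ be the compact singular value decomposition of $(\mathbf P^{(1)}|\cdots|\mathbf P^{(T)})$. The noise-free embedding is $\tilde{\mathbf Y}^{(t)}=\mathbf P^{(t)}\mathbf U\boldsymbol\Sigma^{-1/2}$, so any two equal rows receive the same position. Suppose that two communities connect only internally at time 1, and only with each other at time 2. They then exchange positions, and every pair of locations must decode to both 0 and 1. UASE does have a bilinear decoder for each snapshot separately. What it loses is a common meaning for its positions across time.

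Many other methods balance a reconstruction loss against a penalty on movement. When the reconstruction uses one decoder as in Corollary 4, no choice of penalty can make them both stable and consistent on all block models with $T\ge4$. By contrast, the failure of Procrustes alignment on two snapshots, observed in [4], can be repaired for assortative networks by inserting the projection in (5).

Finally, one might try to decode another matrix function of each snapshot. There is essentially one choice.

**Proposition 6.** Let $h:\mathbb R\to\mathbb R$ satisfy $h(0)=0$, and let $T\ge4$. The following are equivalent.

1. Every network has a stable embedding and a function $g$ with $g(\mathbf Y^{(t)}_i,\mathbf Y^{(t)}_j)=h(\mathbf P^{(t)})_{ij}$ for all $i,j,t$, where $h$ acts on the eigenvalues.
2. $h(\lambda)=\kappa\lambda^2$ for a constant $\kappa$.

In that case UASE is such an embedding.

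Among these functions, stability singles out the common-neighbour matrix $(\mathbf P^{(t)})^2$. This gives a characterisation of the similarity that UASE represents.

## 5 Conclusion

Cross-sectional stability, longitudinal stability and a fixed kernel cannot all be guaranteed beyond three snapshots. One can compare all pairs of times and let the decoder vary, as UASE does. Alternatively, one can keep a fixed kernel and compare times along a graph with no cycle longer than a triangle, as Algorithm 1 does. The value of $R_T$ for $T\ge6$ remains open.

## A Appendix

### Proof of Theorem 2

We first prove a statement in linear algebra, which is used again for Proposition 5. Column spaces are denoted by $\operatorname{col}$.

**Lemma 7.** Let $\boldsymbol\Lambda_1,\dots,\boldsymbol\Lambda_T$ be symmetric $r\times r$ matrices, and let $H$ have no cycle of length four or more. There exist $m\le\sum_t\operatorname{rank}\boldsymbol\Lambda_t$, matrices $\boldsymbol\Theta_t\in\mathbb R^{r\times m}$ and a symmetric $\mathbf S_0$ such that:

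- (a) $\operatorname{col}\boldsymbol\Theta_t\subseteq\operatorname{col}\boldsymbol\Lambda_t$;
- (b) $v^\top\boldsymbol\Theta_s=v^\top\boldsymbol\Theta_t$ whenever $st$ is an edge of $H$ and $\boldsymbol\Lambda_sv=\boldsymbol\Lambda_tv$;
- (c) $\boldsymbol\Theta_t\mathbf S_0\boldsymbol\Theta_t^\top=\boldsymbol\Lambda_t$.

*Proof.* On $V_t=\operatorname{col}\boldsymbol\Lambda_t$ define the symmetric bilinear form $\beta_t(\boldsymbol\Lambda_tv,y)=v^\top y$. It is well defined because $V_t$ is orthogonal to $\ker\boldsymbol\Lambda_t$. Put

$$U_{st}=\{\boldsymbol\Lambda_sv:\boldsymbol\Lambda_sv=\boldsymbol\Lambda_tv\}\subseteq V_s\cap V_t.$$

Using the same $v$ in both forms shows that

$$\beta_s(x,y)=\beta_t(x,y)\qquad\text{for }x\in U_{st},\ y\in V_s\cap V_t.\tag{7}$$

A *gluing* of a subgraph of $H$ is a vector space $V$ with a possibly degenerate symmetric bilinear form, together with an injective, form-preserving linear map $\theta_t:V_t\to V$ for each vertex, such that $\theta_s=\theta_t$ on $U_{st}$ for each edge.

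It suffices to glue $H$. Indeed, restrict $V$ to the span of the images and choose a basis. Let $\mathbf S_0$ represent the form, and define $\boldsymbol\Theta_t^\top v=\theta_t(\boldsymbol\Lambda_tv)$. Then (a)–(c) and the bound on $m$ hold.

*An edge $st$.* Extend a basis of $U_{st}$ to bases of $V_s$ and $V_t$. Let $V$ be the free vector space on the common part and the two extensions. Define the form by $\beta_s$ on the first basis, by $\beta_t$ on the second, and by zero between the two extensions. These definitions agree on the common part by (7).

*A triangle $123$.* Put

$$W_0=(U_{12}\cap U_{13})+(U_{12}\cap U_{23})+(U_{13}\cap U_{23}),\qquad W_{st}=U_{st}+W_0.$$

Then $W_0\subseteq V_1\cap V_2\cap V_3$, and $W_{12}=U_{12}+(U_{13}\cap U_{23})$. We need two facts, which also hold with the indices permuted.

First, $\beta_1=\beta_2$ on $W_{12}\times W_{12}$. If either argument is in $U_{12}$, this is (7). If both are in $U_{13}\cap U_{23}$, then (7) gives $\beta_1=\beta_3=\beta_2$.

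Second, $W_{12}\cap W_{13}=W_0$. Suppose $x+p=y+q$, with $x\in U_{12}$, $p\in U_{13}\cap U_{23}$, $y\in U_{13}$ and $q\in U_{12}\cap U_{23}$. Then $x-q=y-p$ lies in $U_{12}\cap U_{13}$, and so $x+p=(x-q)+q+p\in W_0$.

Choose a basis $\mathcal B_0$ of $W_0$, and extend it by $\mathcal B_{st}$ to a basis of each $W_{st}$. By the second fact, $\mathcal B_0\cup\mathcal B_{12}\cup\mathcal B_{13}$ is linearly independent. Extend it by $\mathcal B_1$ to a basis of $V_1$, and choose $\mathcal B_2,\mathcal B_3$ likewise.

Let $V$ be the free vector space on the disjoint union of these seven sets, with the natural maps $\theta_t$. For two basis vectors that both belong to the basis of some $V_t$, define the form by $\beta_t$. Set all other values to zero. If the two vectors belong to the bases of both $V_s$ and $V_t$, they lie in $\mathcal B_0\cup\mathcal B_{st}$, so the first fact makes the definition unambiguous. This is a gluing.

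*The whole graph.* A 2-connected graph on at least four vertices has a cycle of length at least four. Hence every block of $H$ is a vertex, an edge or a triangle. Order the blocks so that each meets the union of its predecessors in at most one vertex.

Gluings of disjoint subgraphs combine by direct sum. If two glued subgraphs share just the vertex $t$, extend a basis of $V_t$ to a basis of each of the two spaces, and combine them as in the case of an edge. Induction completes the proof. $\square$

*Sufficiency in part 1.* Apply the lemma to the matrices $\mathbf P^{(t)}$, and let $\mathbf Y^{(t)}_i$ be row $i$ of $\boldsymbol\Theta_t$. If rows $i$ and $j$ of $\mathbf P^{(t)}$ agree, then $e_i-e_j\in\ker\mathbf P^{(t)}$, so (a) gives cross-sectional stability. Property (b) with $v=e_i$ gives longitudinal stability, and (c) gives the decoder.

*Sufficiency in part 2.* Write $\mathbf P^{(t)}=\mathbf X^{(t)}\mathbf X^{(t)\top}$, where each factor has $\max_td_t$ columns. Let $\boldsymbol\Pi_{st}$ be the orthogonal projection onto $\ker(\mathbf P^{(s)}-\mathbf P^{(t)})$. Root each tree, and put $\mathbf Y^{(t)}=\mathbf X^{(t)}$ at the roots.

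For a child $t$ of $s$, the rows of $\boldsymbol\Pi_{st}\mathbf Y^{(s)}$ and of $\boldsymbol\Pi_{st}\mathbf X^{(t)}$ have the same Gram matrix, since

$$\boldsymbol\Pi_{st}\mathbf P^{(s)}\boldsymbol\Pi_{st}=\boldsymbol\Pi_{st}\mathbf P^{(t)}\boldsymbol\Pi_{st}.\tag{8}$$

So there is an orthogonal $\mathbf W_t$ for which $\mathbf Y^{(t)}=\mathbf X^{(t)}\mathbf W_t$ satisfies $\boldsymbol\Pi_{st}\mathbf Y^{(t)}=\boldsymbol\Pi_{st}\mathbf Y^{(s)}$. A node with equal rows at $s$ and $t$ has $\boldsymbol\Pi_{st}e_i=e_i$, and therefore keeps its position. Cross-sectional stability follows from $\|\mathbf Y_i^{(t)}-\mathbf Y_j^{(t)}\|^2=(e_i-e_j)^\top\mathbf P^{(t)}(e_i-e_j)$.

*Necessity.* Let $t_1,\dots,t_k$ be a cycle of $H$. If $k\ge4$, use $\mathbf B^{(1)},\mathbf B^{(2)},\mathbf B^{(3)}$ at $t_1,t_2,t_3$, and $\mathbf B^{(4)}$ at all other times. Positions are constant along $t_4,\dots,t_k$, so (2) holds and no decoder exists.

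If $k\ge3$, use $\mathbf C^{(1)}$ at $t_1$, $\mathbf C^{(2)}$ at $t_2$, and $\mathbf C^{(3)}$ at all other times. Positions are constant along $t_3,\dots,t_k$, so the argument following (3) excludes the Euclidean decoder. $\square$

### Proof of Theorem 3

*Upper bound.* Call two node-time pairs equivalent if a chain of links joins them, and give each equivalence class its own position. This embedding is stable.

All members of a class $\alpha$ have the same row $r_\alpha\in[0,1]^n$. Put

$$\alpha_t=\{i:(i,t)\in\alpha\},\qquad\tau_\alpha=\{t:\alpha_t\ne\emptyset\}.$$

Let $G_\alpha$ be the graph on $\tau_\alpha$ that joins $s$ and $t$ when $\alpha_s\cap\alpha_t\neq\emptyset$. It is connected, because every link either preserves the time or preserves the node.

For $i\in\alpha_t$ and $j\in\beta_t$, symmetry gives $\mathbf P^{(t)}_{ij}=r_\alpha(j)=r_\beta(i)$. This value therefore depends on neither $i$ nor $j$, and we call it $c_t(\alpha,\beta)$. If $s,t\in\tau_\alpha\cap\tau_\beta$ are adjacent in $G_\alpha$, any $i\in\alpha_s\cap\alpha_t$ gives

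$$c_s(\alpha,\beta)=r_\beta(i)=c_t(\alpha,\beta).\tag{9}$$

Call the pair $\alpha,\beta$ *ambiguous* if $c_t(\alpha,\beta)$ is not constant on $\tau_\alpha\cap\tau_\beta$. By (9), no class is ambiguous with itself. Let the decoder return $1/2$ on ambiguous pairs, and the constant value on the other pairs that occur together. Then $\mathrm{err}_t$ is at most a quarter of the proportion of ordered node pairs whose classes at time $t$ are ambiguous.

Fix $t$, and consider a family of at least two pairwise ambiguous classes present at time $t$. Each has $|\tau_\alpha|\ge2$, so a spanning tree of $G_\alpha$ has a leaf $l_\alpha\ne t$. Set

$$I_\alpha=\tau_\alpha\setminus\{t,l_\alpha\},\qquad O_\alpha=[T]\setminus\tau_\alpha.$$

These sets are disjoint and have total size $T-2$. If $I_\alpha\cap O_\beta=\emptyset$, then $\tau_\alpha\cap\tau_\beta$ is $\tau_\alpha$ or $\tau_\alpha\setminus\{l_\alpha\}$. Both are connected in $G_\alpha$, so (9) shows that the pair is not ambiguous. Within the family, therefore, $I_\alpha\cap O_\beta=\emptyset$ exactly when $\alpha=\beta$.

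Bollobás's inequality [1] states that any family of pairs of finite sets with this property satisfies

$$\sum_\alpha\binom{|I_\alpha|+|O_\alpha|}{|I_\alpha|}^{-1}\le1.$$

So the family has at most $M_T$ members. The graph of ambiguous node pairs at time $t$ thus has no clique of size $M_T+1$. By Turán's theorem it has at most $(1-1/M_T)n^2/2$ edges, which gives the upper bound.

*Lower bound.* We may assume $T\ge4$. Partition $\{2,\dots,T-1\}$ into non-empty layers $L_1,\dots,L_k$, and put $L_0=\{1\}$ and $L_{k+1}=\{T\}$. A *route* is a sequence $a=(a_0,\dots,a_{k+1})$ with $a_j\in L_j$. There are $N=\prod_j|L_j|$ routes. For distinct routes $a,b$, let $\ell(a,b)\in[k]$ be the first index at which they differ.

The communities, all of the same size, are the triples $(a,x,e)$, where $a$ is a route, $x\in\{0,1\}^k$ and $e\in\{0,1\}$. For a route $a$ and $w\in\{0,1\}^k$, define a row by

$$r_{a,w}(b,y,e')=\begin{cases}w_\ell\oplus y_\ell,\quad \ell=\ell(a,b),&b\ne a,\\0,&b=a,\end{cases}$$

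where $\oplus$ is addition modulo 2. This row will be handed from one community to the next along the route $a$.

Let $\sigma_q$ flip the first $q$ bits of a vector. For $1\le j\le k$, let $q(j,e)$ be the element of $\{j-1,j\}$ with parity $e$. Put $q(0,e)=0$ and $q(k+1,e)=k$. At a time $t\in L_j$, call $(a,x,e)$ *active* if $a_j=t$, and give it the row

$$r_{a,w}\quad\text{with}\quad w=\sigma_{q(j,e)}x.$$

We check that these rows are consistent with a symmetric matrix. Let $(a,x,e)$ and $(b,y,e')$ be active. If $a=b$, both prescribed entries are zero. Otherwise $\ell=\ell(a,b)\ne j$, so $\ell\le q(j,e)$ exactly when $\ell<j$, and likewise for $e'$. Both prescribed entries then equal

$$x_\ell\oplus y_\ell\oplus\mathbf 1\{\ell<j\}.\tag{10}$$

Complete the matrix by symmetry, with zeros between inactive communities.

Fix $a$ and $w$. For $q=0,\dots,k$, the community $u_q=(a,\sigma_qw,q\bmod2)$ has row $r_{a,w}$ at both times $a_q$ and $a_{q+1}$. Longitudinal stability equates its positions at these times. For $q<k$, cross-sectional stability equates the positions of $u_q$ and $u_{q+1}$ at time $a_{q+1}$. At times $1$ and $T$ every community is active, and its row does not depend on $e$. It follows that

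$$(a,w,e)\text{ at time }1\quad\text{has the same position as}\quad(a,\sigma_kw,e)\text{ at time }T.$$

This bijection matches the pairs of communities at time 1 with those at time $T$, and matched pairs receive the same decoded value $\gamma$. By (10), if the two routes differ, one true value is 0 and the other is 1. Since $\gamma^2+(1-\gamma)^2\ge1/2$,

$$\mathrm{err}_1+\mathrm{err}_T\ge\tfrac12(1-1/N).$$

Optimising the layer sizes gives $N=N_T\ge3^{\lfloor(T-2)/3\rfloor}$, the same product as in Moon and Moser's count of cliques [12].

Only longitudinal links between consecutive layers were used. For the last assertion, take the layers $\{1\},\{2,3\},\{4\},\{5,6\},\{7\},\dots$, with $\lfloor(T-1)/3\rfloor$ layers of size two and all the others singletons. Times in consecutive layers then differ by at most two, and $N=2^{\lfloor(T-1)/3\rfloor}$. $\square$

### Proof of Corollary 4

Work on the event that all communities are non-empty, whose probability tends to one. The equivalence classes generated by the links are then fixed unions of community-time pairs.

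Choose an independent uniform representative $I_u$ from each community $u$. For each class, fix one of its pairs $(u,t)$ and give the whole class the position $\hat{\mathbf Y}^{(t)}_{I_u}$. This defines an $H$-stable embedding $\mathbf Y$.

The links joining any two given linked community-time pairs make up a non-vanishing fraction of the links of their kind. The distance across a uniformly chosen one therefore tends to zero in probability. A uniformly chosen node at time $t$ is joined to the representative of its class by a bounded number of such links, passing through the $I_u$. The triangle inequality and bounded convergence give

$$\varepsilon_t:=\frac1n\sum_i\min\big\{1,\operatorname{dist}(\hat{\mathbf Y}^{(t)}_i,\mathbf Y^{(t)}_i)\big\}=o_{\mathbb P}(1).$$

If $K$ bounds both $|\hat g|$ and its Lipschitz constants, the two errors at time $t$ differ by at most $8K(K+1)\varepsilon_t$. This proves the first claim.

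The community proportions converge to equal values, so the lower bounds of Theorem 3 transfer. In the first counterexample of Theorem 2, (2) forces some block to be decoded with error at least $0.05$. In the second, $v=(2,-3,2)^\top$ has $v^\top\mathbf Cv=-0.4$ and $\|v\|_1=7$. Every Gram matrix therefore differs from $\mathbf C$ by at least $0.4/49$ in some entry. $\square$

### Proof of Proposition 5

Write $\rho=\rho_n$, $\eta=\eta_n$ and $\nu=n\rho$. All order bounds below are in probability, and statements about dimensions hold with probability tending to one. The largest row norm of a matrix is denoted by $\|\cdot\|_{2\to\infty}$. We use two published results.

- For a graph with independent edges of probability at most $\rho$, where $n\rho\ge\log n$, we have $\|\mathbf A-\mathbb E\mathbf A\|=O(\nu^{1/2})$ [10, Theorem 5.2]. The diagonal of $\mathbf P$ adds at most $\rho$ to this norm.
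- Suppose $\mathbf P=\mathbf X\mathbf J\mathbf X^\top$, where $\mathbf J=\operatorname{diag}(1,\dots,1,-1,\dots,-1)$, and the rows of $\rho^{-1/2}\mathbf X$ are independent draws from a fixed bounded distribution with invertible second moment. If $\nu=\omega(\log^{4c}n)$, the adjacency spectral embedding in the true dimension satisfies $\|\hat{\mathbf X}\mathbf Q-\mathbf X\|_{2\to\infty}=O(\log^c(n)/n^{1/2})$, for some $\mathbf Q$ with $\mathbf Q\mathbf J\mathbf Q^\top=\mathbf J$ [14].

*The snapshots.* The singular values of $\boldsymbol\Xi$ have order $n^{1/2}$. So the non-zero eigenvalues of $\mathbf P^{(t)}$ and of $\mathbf P^{(s)}-\mathbf P^{(t)}$ have magnitude of order $\nu$, as does $\delta$. By Weyl's inequality, steps 2 and 3 select the correct ranks and signs. With $\boldsymbol\Pi_{st}$ as in (8), the Davis–Kahan theorem gives

$$\|\hat{\boldsymbol\Pi}_{st}-\boldsymbol\Pi_{st}\|=O(\nu^{-1/2}).$$

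Write $\boldsymbol\Lambda_t=\mathbf F_t\mathbf J_t\mathbf F_t^\top$, with $\mathbf F_t$ fixed and of full column rank. Apply the second result to $\rho^{1/2}\boldsymbol\Xi\mathbf F_t$ to obtain $\mathbf Q_t$. The singular values of $\hat{\mathbf X}^{(t)}$ have order $\nu^{1/2}$, and $\|\hat{\mathbf X}^{(t)}\mathbf Q_t\|=O(\nu^{1/2})$. Hence $\|\mathbf Q_t\|=O(1)$, and the same holds for $\mathbf Q_t^{-1}=\mathbf J_t\mathbf Q_t^\top\mathbf J_t$.

Put $\mathbf X^{(t)}=\rho^{1/2}\boldsymbol\Xi\mathbf F_t\mathbf Q_t^{-1}$. Then

$$\mathbf P^{(t)}=\mathbf X^{(t)}\mathbf J_t\mathbf X^{(t)\top},\quad\|\mathbf X^{(t)}\|_{2\to\infty}=O(\rho^{1/2}),\quad\|\hat{\mathbf X}^{(t)}-\mathbf X^{(t)}\|_{2\to\infty}=O(\rho^{1/2}\eta).\tag{11}$$

*Part 1.* Define $\mathbf D$ as in step 4, without hats. The bounds above give

$$\|\hat{\mathbf D}-\mathbf D\|=O(\nu^{1/2}\eta)=o(\nu^{1/4}).\tag{12}$$

Let $\boldsymbol\Pi^0_{st}$ project onto $\ker(\boldsymbol\Lambda_s-\boldsymbol\Lambda_t)$. Since $\operatorname{col}(\mathbf P^{(s)}-\mathbf P^{(t)})=\boldsymbol\Xi\operatorname{col}(\boldsymbol\Lambda_s-\boldsymbol\Lambda_t)$, we have, uniformly in $b\in\mathbb R^r$,

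$$\|\boldsymbol\Pi_{st}\boldsymbol\Xi b\|=\min_{b'\in\operatorname{col}(\boldsymbol\Lambda_s-\boldsymbol\Lambda_t)}\|\boldsymbol\Xi(b-b')\|\asymp n^{1/2}\|\boldsymbol\Pi^0_{st}b\|.$$

Consequently $\|\mathbf D\ell\|\asymp\nu^{1/2}\|\mathbf D_0\mathbf Q^{-1}\ell\|$. Here $\mathbf Q=\operatorname{diag}(\mathbf Q_1,\dots,\mathbf Q_T)$, and the map $\mathbf D_0\ell=(\boldsymbol\Pi^0_{st}(\mathbf F_s\ell_s-\mathbf F_t\ell_t))_{st\in H}$ does not depend on $n$. Uniformly in $\ell$, it follows that

$$\operatorname{dist}(\ell,\ker\mathbf D)\le O(\nu^{-1/2})\,\|\mathbf D\ell\|.\tag{13}$$

Step 4 thresholds the singular values of $\hat{\mathbf D}$ at $\delta^{3/8}\asymp\nu^{3/8}$. By (12), (13) and Weyl's inequality, $\hat{\mathbf L}$ has exactly $\dim\ker\mathbf D$ columns, and $\|\hat{\mathbf D}\hat{\mathbf L}\|\le\|\hat{\mathbf D}-\mathbf D\|$.

Every unit vector in $\operatorname{col}\hat{\mathbf L}$ is therefore within $O(\eta)$ of $\ker\mathbf D$. Since the two spaces have equal dimension, $\ker\mathbf D$ has an orthonormal basis $\mathbf L$ with $\|\hat{\mathbf L}-\mathbf L\|=O(\eta)$. Put $\mathbf Y^{(t)}=\mathbf X^{(t)}\mathbf L_t$. The stated error bound follows from (11).

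The embedding $\mathbf Y$ is cross-sectionally stable because $\operatorname{col}\mathbf X^{(t)}=\operatorname{col}\mathbf P^{(t)}$. It is longitudinally stable because $\boldsymbol\Pi_{st}\mathbf Y^{(s)}=\boldsymbol\Pi_{st}\mathbf Y^{(t)}$ on every edge.

Finally, for any $w\in\mathbb R^n$, the blocks $\ell_t=\mathbf J_t\mathbf X^{(t)\top}w$ satisfy $\mathbf X^{(t)}\ell_t=\mathbf P^{(t)}w$. Since $\boldsymbol\Pi_{st}(\mathbf P^{(s)}-\mathbf P^{(t)})=0$, this $\ell$ lies in $\ker\mathbf D=\operatorname{col}\mathbf L$. Taking for $w$ the columns of $\mathbf U\boldsymbol\Sigma^{-1/2}$ shows that noise-free UASE is a linear image of $\mathbf Y$.

*Part 2.* Apply Lemma 7 to the fixed matrices $\boldsymbol\Lambda_t$. By (a), $\boldsymbol\Theta_t=\mathbf F_t\boldsymbol\Gamma_t$ for a fixed $\boldsymbol\Gamma_t$. By (c) and the full column rank of $\mathbf F_t$, we have $\boldsymbol\Gamma_t\mathbf S_0\boldsymbol\Gamma_t^\top=\mathbf J_t$.

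By (b), the columns of $\boldsymbol\Gamma=(\boldsymbol\Gamma_1;\dots;\boldsymbol\Gamma_T)$ lie in $\ker\mathbf D_0$. So $\mathbf Q\boldsymbol\Gamma=\mathbf L\mathbf K$, where $\mathbf K=\mathbf L^\top\mathbf Q\boldsymbol\Gamma$ has norm $O(1)$. The matrix $\mathbf S=\mathbf K\mathbf S_0\mathbf K^\top$ then has norm $O(1)$, and

$$\mathbf L_t\mathbf S\mathbf L_t^\top=\mathbf Q_t\mathbf J_t\mathbf Q_t^\top=\mathbf J_t.$$

The penalty weight in step 5 has order $\eta^2$, and the objective at $\mathbf S$ is $O(\eta^2)$. Therefore $\|\hat{\mathbf S}\|=O(1)$ and $\|\hat{\mathbf L}_t\hat{\mathbf S}\hat{\mathbf L}_t^\top-\mathbf J_t\|=O(\eta)$. Together with (11), this gives (6).

*Part 3.* Here $\mathbf J_t=\mathbf I$, so (6) and the bound on cross-sectional links follow from (11). Pad the $\mathbf X^{(t)}$ in the same way as their estimates, and put $\hat{\mathbf W}_t=\mathbf I$ at the roots. For a child $t$ of $s$, define

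$$\mathbf E(\mathbf W)=\boldsymbol\Pi_{st}\big(\mathbf X^{(s)}\hat{\mathbf W}_s-\mathbf X^{(t)}\mathbf W\big).$$

By (8), $\mathbf E(\mathbf W)=0$ for some orthogonal $\mathbf W$. The objective in (5) differs from $\|\mathbf E(\mathbf W)\|_F$ by $O(\nu^{1/2}\eta)$, uniformly in $\mathbf W$. Hence $\|\mathbf E(\hat{\mathbf W}_t)\|_F=O(\nu^{1/2}\eta)$.

The columns of $\mathbf E(\hat{\mathbf W}_t)$ lie in $\operatorname{col}\boldsymbol\Xi$, because $\mathbf I-\boldsymbol\Pi_{st}$ maps into that space. Writing $\boldsymbol\Xi^+$ for the pseudoinverse,

$$\|\mathbf E(\hat{\mathbf W}_t)\|_{2\to\infty}\le\|\boldsymbol\Xi\|_{2\to\infty}\,\|\boldsymbol\Xi^+\|\,\|\mathbf E(\hat{\mathbf W}_t)\|_F=O(\rho^{1/2}\eta).$$

If node $i$ has equal rows at $s$ and $t$, row $i$ of this matrix is $\mathbf X^{(s)}_i\hat{\mathbf W}_s-\mathbf X^{(t)}_i\hat{\mathbf W}_t$. Applying (11) once more bounds the longitudinal links. $\square$

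### Proof of Proposition 6

Noise-free UASE satisfies

$$\tilde{\mathbf Y}^{(t)}\boldsymbol\Sigma\tilde{\mathbf Y}^{(t)\top}=\mathbf P^{(t)}\mathbf U\mathbf U^\top\mathbf P^{(t)}=(\mathbf P^{(t)})^2,$$

so the second statement implies the first.

Conversely, fix non-zero reals $\lambda$ and $\mu$. Take four communities of size $m$, and put

$$\epsilon=\frac1{m(\lambda^{-2}+\mu^{-2})},\qquad p=\frac12-\frac\epsilon\lambda,\qquad q=\frac12-\frac\epsilon\mu.$$

Let $u=(\frac12,\frac12,q,p)^\top$, $v=(p,q,\frac12,\frac12)^\top$ and $w_\pm=u\pm v$. At times $1,2,3,4$ use, respectively, the link probability matrices

$$\frac{w_+w_+^\top}{1+2p}+\frac{w_-w_-^\top}{1-2p},\qquad2uu^\top,\qquad\frac{w_+w_+^\top}{1+2q}+\frac{w_-w_-^\top}{1-2q},\qquad2vv^\top.$$

Any further snapshots are arbitrary. All entries are $1/2+O(\epsilon)$, so they are probabilities for large $m$.

Community 1 has row $u^\top$ at times 1 and 2, and community 2 has it at times 2 and 3. Community 3 has row $v^\top$ at times 3 and 4, and community 4 has it at times 4 and 1. Thus (2) holds in every stable embedding.

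The vectors $w_+$ and $w_-=\epsilon(\lambda^{-1},\mu^{-1},-\mu^{-1},-\lambda^{-1})^\top$ are orthogonal, and $m\|w_-\|^2=2\epsilon$. Repeating each entry of $w_-$ a total of $m$ times therefore gives an eigenvector of $\mathbf P^{(1)}$ with eigenvalue $\lambda$, and of $\mathbf P^{(3)}$ with eigenvalue $\mu$.

Choose a node $i_k$ in each community $k$, and put $x=e_{i_1}-e_{i_4}$ and $y=e_{i_2}-e_{i_3}$. Both are orthogonal to the eigenvector formed from $w_+$. Since $h(0)=0$,

$$x^\top h(\mathbf P^{(1)})x=\frac{2\epsilon\,h(\lambda)}{\lambda^2},\qquad y^\top h(\mathbf P^{(3)})y=\frac{2\epsilon\,h(\mu)}{\mu^2}.$$

By (2), the two left-hand sides are the same signed sum of four values of $g$. Hence $h(\lambda)/\lambda^2=h(\mu)/\mu^2$ for all non-zero $\lambda$ and $\mu$. $\square$
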